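# The Cost of an Unknown Horizon in Personalized Assortment Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The Inventory-Balancing algorithm of Golrezaei, Nazerzadeh and Rusmevichientong does not use the number of customers. With i.i.d. customer types and large inventories, it earns at least 75% of a linear programming benchmark. We ask how far any algorithm can raise this figure without knowing the horizon.

We prove that none can guarantee more than $\sqrt3/2\approx86.6\%$. This holds even with a single known customer type, a random utility choice model, no assortment constraints and arbitrarily large inventories. As inventories grow, the bound is attained whenever the possible horizons are at least a factor of four apart, and 85% is attainable with no information about the horizon. Both guarantees assume substitutable choice and feasible assortments that are closed under taking subsets. They apply when the type distribution is known, and asymptotically when it is a fixed unknown distribution on finitely many types.

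## 1 Introduction

A retailer often knows the mix of its customers much better than their number. This matters for assortment decisions. If the season will be short, the retailer should show a narrow assortment that sells its most valuable products quickly. If the season will be long, those products will sell out anyway, and the narrow assortment wastes customers who could have bought something else.

Golrezaei, Nazerzadeh and Rusmevichientong (2014), henceforth GNR, proposed the Inventory-Balancing algorithms, which use no forecast. With large inventories and an exponential penalty, they obtain the optimal ratio $1-1/e$ for adversarial arrivals. For i.i.d. arrivals, GNR prove a ratio of 0.75 and give no upper bound. They also note that a dual-based algorithm approaches ratio 1 if it is told the horizon. In their main experiments, re-solving beats Inventory-Balancing when the horizon is known and loses to it when the horizon is random.

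How much of the distance from 0.75 to 1 is the unavoidable cost of not knowing the horizon? We show that a little more than half of it is.

**A barrier at $\sqrt3/2$:** We construct instances on which every algorithm earns at most $\sqrt3/2+o(1)$ of the benchmark for some horizon (Theorem 1). The algorithm knows the whole instance and is not asked for any adversarial guarantee.

**Tightness for separated horizons:** The possible horizons in these instances are more than a factor of four apart. For any such set of horizons and any substitutable choice model, one algorithm attains $\sqrt3/2$ in the large-inventory limit (Theorem 2). The constant is therefore exact for this class.

**Near-tightness in general:** If the horizon can be any positive integer, the same algorithm attains 0.85 in the limit (Theorem 3). The two algorithms analyzed by GNR cannot reach 0.81 (Proposition 1). The table summarizes the ratios for large inventories.

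| Information about the horizon | Attainable | Upper bound |
|---|---|---|
| Known exactly | 1 | 1 |
| Candidates a factor of 4 apart | $\sqrt3/2$ (Theorem 2) | $\sqrt3/2$ (Theorem 1) |
| None | 0.85 (Theorem 3) | $\sqrt3/2$ (Theorem 1) |

We do not close the gap in the last row, and we claim no guarantee for our algorithm under adversarial arrivals.

### 1.1 Literature Review

The closest results are Theorem 3 of GNR and the work of Mirrokni et al. (2012) on which it builds. For budgeted allocation in random order, Mirrokni et al. place the ratio of the algorithm of Mehta et al. (2007) between 0.76 and 0.81. They also bound the stochastic performance of algorithms that must remain competitive against an adversary. Esfandiari et al. (2015) add adversarial traffic to a forecast. The impossibility results for general algorithms in these papers use adversarial arrivals, whereas our demand is stationary throughout.

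Balseiro et al. (2023) study i.i.d. resource allocation with a horizon in $[\tau_1,\tau_2]$. They show that the best ratio decays roughly like $1/\ln(\tau_2/\tau_1)$. Their bound needs rewards that are not proportional to consumption, so it does not apply when each product has one price. Bai et al. (2022) and Aouad and Ma (2023) give linear programs for a random horizon with a known distribution, and compare with the best online policy in that model. Our benchmark knows the horizon.

Stringing together optimal solutions of increasing sizes is a standard idea in incremental maximization, as is reducing the analysis to one dimension (Bernstein et al., 2017; Disser et al., 2023). We borrow both ideas. For discrete submodular objectives, Bienkowski et al. (2026) recently placed the deterministic ratio between about 0.728 and 0.8. Our objective is concave, so solutions can be mixed and higher ratios are possible. Letting cheap products block expensive ones in a preference list is a device used by Aouad et al. (2018) to prove computational hardness.

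**Organization:** Section 2 gives the model. Section 3 states the upper bounds, Section 4 the algorithm and its guarantees, and Section 5 an extension to unknown distributions. Section 6 proves the theorems and Section 7 concludes. Supporting proofs are in Appendix A.

## 2 Preliminaries and Problem Formulation

We use the i.i.d. model of GNR. Product $i\in\{1,\dots,n\}$ has revenue $r_i>0$ and integer inventory $c_i\ge1$. Let $c_{\min}=\min_ic_i$. One customer arrives in each period, and her type $z$ is drawn independently from a distribution $p$ on a countable set. The firm sees $z$ and offers an assortment $S\in\mathcal S$ of products in stock. She buys product $i$ with probability $\phi_i^z(S)$.

**Assumption 1 (Substitutability).** *The family $\mathcal S$ is closed under taking subsets, and $\phi_i^z(S')\ge\phi_i^z(S)$ whenever $i\in S'\subseteq S\in\mathcal S$.*

A *rule* assigns to each type a distribution $y^z$ on $\mathcal S$. Its *demand vector* $v$ has coordinates $v_i=\sum_{z,S}p_zy^z(S)\phi_i^z(S)$. The set $\mathcal P$ of demand vectors is convex and compact. For horizon $T$, the benchmark of GNR is
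$$\textsf{Primal-S}(T)=\max\{T\,r\cdot v:\ v\in\mathcal P,\ Tv\le c\}.$$

**Definition 1.** *Let $\mathcal T$ be a set of positive integers. A* horizon-free *algorithm is told only that $T\in\mathcal T$. It is* $\beta$-competitive *if its expected revenue $\mathsf{Rev}(T)$ from the first $T$ customers is at least $\beta\cdot\textsf{Primal-S}(T)$ for every $T\in\mathcal T$. The set $\mathcal T$ is* 4-separated *if $T'\ge4T$ for all $T<T'$ in $\mathcal T$.*

For $x\in\mathbb R^n_+$ and real $s\ge0$, define
$$W(x)=\sum_ir_i\min\{x_i,c_i\},\qquad F(s)=\max_{v\in\mathcal P}W(sv).$$
Then $F(T)\ge\textsf{Primal-S}(T)$. Since $W$ is concave and nondecreasing and $\mathcal P$ is convex, $F$ is concave and nondecreasing, with $F(0)=0$. We exclude the trivial case $F\equiv0$, so $F(s)>0$ for $s>0$.

A *plan* is a sequence $v^1,v^2,\ldots\in\mathcal P$. To *follow* it, in period $t$ we sample an assortment from a rule with demand vector $v^t$ and remove the sold-out products. The next lemma is standard.

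**Lemma 1 (Following a Plan).** *Under Assumption 1, following a plan gives, for every $T$,*
$$\mathsf{Rev}(T)\ge\Big(1-\frac1{2\sqrt{c_{\min}}}\Big)W(v^1+\dots+v^T).$$

In particular, a firm with large inventories that knows $T$ nearly attains the benchmark. The losses below are therefore caused by the unknown horizon.

## 3 Limits of Horizon-Free Algorithms

**Example: Two Products and Two Horizons.** Consider one multinomial logit type with no-purchase weight 1 and product weights $\eta$ and 2. Let $\mathcal T=\{N,3N\}$, $c_1=\eta N$, $c_2=2N$ and $r_1c_1=r_2c_2=1$. Offering $\{1\}$ shows that $\textsf{Primal-S}(N)\ge1/(1+\eta)$. Offering $\{1,2\}$ shows that $\textsf{Primal-S}(3N)\ge2/(1+\eta)$.

Suppose an algorithm withholds product 2 in an expected fraction $\tau$ of the first $N$ periods. Then $\mathsf{Rev}(N)\le(2+\tau)/3$ and $\mathsf{Rev}(3N)\le2-\tau/3$. Its ratio is at most $\frac89(1+\eta)$, and $\eta$ can be arbitrarily small. A factor of three between the shortest and longest horizon is also the range used in the main experiments of GNR.

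Our main construction repeats this conflict at many time scales.

**Theorem 1 (Upper Bound on the Competitive Ratio).** *For all integers $n\ge3$ and $c\ge1$, there is an instance with $n$ products, $c_{\min}=c$ and a 4-separated set $\mathcal T$ on which no horizon-free algorithm, deterministic or randomized, has a competitive ratio above*
$$\frac{\sqrt3}2+\frac3{n-2}.$$
*The instance has a single customer type with a random utility choice model, and every assortment is feasible.*

In the instance, adding a cheaper product slows the sales of all dearer ones. Horizons grow by a factor of $3+\sqrt3$, and the value of each product's inventory grows by a factor of $1+\sqrt3$. The proof in Section 6.1 uses an explicit distribution over horizons, so revealing that distribution does not help the algorithm.

### 3.1 Inventory-Balancing Algorithms

The Inventory-Balancing algorithm with penalty $\Psi$ multiplies $r_i$ by $\Psi$ of the fraction of product $i$ that remains. It then offers an assortment with the largest discounted revenue. GNR prove i.i.d. ratios of 0.72 for $\Psi(x)=x$ and 0.75 for $\Psi(x)=\frac e{e-1}(1-e^{-x})$. The following observation is the assortment counterpart of the 0.81 bound of Mirrokni et al. (2012). We record it for comparison.

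**Proposition 1.** *Under i.i.d. arrivals with $T=c_{\min}\to\infty$, the worst-case ratios of these two algorithms are at most $3/4$ and $0.808$, respectively.*

## 4 The Horizon-Hedging Algorithm

> **HORIZON-HEDGING.** Choose a plan that maximizes $\ \inf_{T\in\mathcal T}W(v^1+\dots+v^T)/F(T)$, and follow it.

A maximizer exists because the objective is upper semicontinuous on the compact set $\mathcal P^{\mathbb N}$. When $\mathcal T$ is finite, the plan can be taken constant between consecutive horizons. It is then found by a linear program with one copy of the variables of $\textsf{Primal-S}$ for each horizon.

**Theorem 2 (Optimal Ratio for Separated Horizons).** *Suppose that Assumption 1 holds, $p$ is known and $\mathcal T$ is 4-separated. Then Horizon-Hedging is $\frac{\sqrt3}2\big(1-\frac1{2\sqrt{c_{\min}}}\big)$-competitive.*

**Theorem 3 (Arbitrary Horizons).** *Suppose that Assumption 1 holds and $p$ is known. For every $\mathcal T$, including the set of all positive integers, Horizon-Hedging is $0.85\big(1-\frac1{2\sqrt{c_{\min}}}\big)$-competitive.*

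Both proofs consider plans that use the optimal rules for some increasing sequence of horizons, each for some length of time. We show that *every* such plan, however badly timed, performs well at *one* of the horizons whose rule it uses. A fixed-point argument then gives a single plan that performs well at *all* horizons.

## 5 Extension: Learning the Type Distribution

**Proposition 2.** *Fix the products, the revenues, a finite set of types whose choice models satisfy Assumption 1, and a distribution $p$. There is a horizon-free algorithm that is not told $p$ and is $(0.85-o(1))$-competitive as $c_{\min}\to\infty$. If $\mathcal T$ is 4-separated, it is $(\sqrt3/2-o(1))$-competitive. The error terms are uniform in $T$ but may depend on the fixed data.*

The algorithm acts myopically for $\lceil\sqrt{c_{\min}}\rceil$ periods. It then follows the Horizon-Hedging plan for the empirical distribution.

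## 6 Analysis

### 6.1 Proof of Theorem 1

**The instance.** Let $B=1+\sqrt3$, $L=B+2$ and $h=1-1/B$. Set
$$c_i=6^{i-1}c,\qquad r_ic_i=hB^i,\qquad s_j=\kappa L^j,\qquad T_j=\lfloor s_j\rfloor\qquad(1\le i,j\le n),$$
where $\kappa=\sum_ic_i\ge n$. The set $\mathcal T=\{T_1,\dots,T_n\}$ is 4-separated, because $Ls_j-1\ge4s_j$. The purchase probabilities are
$$\phi_i(S)=\frac{c_i}{s_{\max S}},\qquad i\in S.\tag{1}$$

We first show that (1) arises from a distribution over preference lists. Let $d_k=1/s_k-1/s_{k+1}$ for $k<n$, and $d_n=1/s_n$. Let $C_k=c_1+\dots+c_k$, with $C_0d_0=0$. For $i\le k$, give the list
$$n\succ n-1\succ\dots\succ k+1\succ i\succ\text{no purchase}$$
probability $c_id_k$ if $i<k$, and $c_kd_k-C_{k-1}d_{k-1}$ if $i=k$. These numbers are nonnegative, since $C_{k-1}\le c_k/5$ and $d_{k-1}\le Ld_k\le5d_k$. By telescoping, the lists with $k<j$ have total probability $C_{j-1}d_{j-1}$. All the lists together have probability $C_n/s_n\le1$, and the remaining customers buy nothing.

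Suppose that $\max S=j$. Lists with $k<j$ buy $j$. A list with $k\ge j$ buys its product $i$ if $i\in S$, and otherwise buys nothing. Each $i\in S$ is therefore bought with probability $c_i\sum_{k\ge j}d_k=c_i/s_j$. For $i=j$, the two terms $C_{j-1}d_{j-1}$ cancel. This proves (1).

**The benchmark.** Give horizon $T_j$ the weight $\mu_j=hB^{-j}$. Always offering $\{1,\dots,j\}$ is feasible for $\textsf{Primal-S}(T_j)$ and has value $(B^j-1)T_j/s_j$. Hence
$$\sum_j\mu_j\,\textsf{Primal-S}(T_j)\ge h(n-1)(1-1/\kappa)\ge h(n-2).\tag{2}$$

**The algorithm.** Call the periods in $(T_{m-1},T_m]$ phase $m$, with $T_0=0$. In $\sum_j\mu_j\mathsf{Rev}(T_j)$, a sale of product $i$ in phase $m$ contributes at most
$$r_iB^{-m}\le r_iB^{-i-1}+r_i\big(B^{-m}-B^{-i-1}\big)^+.$$
At most $c_i$ units of product $i$ are sold, so the first terms total at most $nh/B$.

For the second terms, consider a period of phase $m$ in which $\max S=j$. If $j<m$, the contribution is zero. Otherwise, by (1), its conditional expectation is at most
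$$\frac1{s_j}\sum_{i=m}^jhB^i\big(B^{-m}-B^{-i-1}\big)=\frac{h^2}{s_j}A_{j-m},\qquad\text{where } A_q=\sum_{l=0}^q(1+B+\dots+B^l).$$
Each summand of $A_q$ is at most $B+1$ times the previous one. Thus $A_q\le(B+2)A_{q-1}$, and so $A_q\le L^q$. The contribution is therefore at most $h^2/s_m$, whatever assortment is offered.

Phase 1 has at most $s_1$ periods, and phase $m\ge2$ has at most $s_m(1-1/L)+1$. It follows that
$$\sum_j\mu_j\mathsf{Rev}(T_j)\le nh\Big[\frac1B+h\Big(1-\frac1L\Big)\Big]+h^2\Big(\frac1L+\frac n\kappa\Big)\le h\Big(\frac{\sqrt3}2n+1\Big),\tag{3}$$
because the bracket equals $1-h/L=\sqrt3/2$. Dividing (3) by (2) proves the theorem. $\square$

### 6.2 From One Horizon to All Horizons

Fix finitely many horizons $T_1<\dots<T_m$. A *schedule* is a vector $\ell\in\mathbb R^m_+$ with $\sum_j\ell_j=T_m$. It divides $[0,T_m]$ into consecutive closed intervals of lengths $\ell_1,\dots,\ell_m$. On the $j$th interval the *target* is $s(t)=T_j$. This target is *used* if $\ell_j>0$.

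Let $\theta$ be the measure $dt/s(t)$, and write $\theta(t)=\theta([0,t])$. The *window* at time $T$ is
$$J_T=\{t\in[0,T]:\theta(T)-\theta(t)\le1\}.$$
Define
$$R(T)=\int_{J_T}F(s(t))\,d\theta,\qquad G_T(f)=\int_0^T\big(F(s(t))-f\big)^+d\theta.$$
Since $\theta(J_T)\le1$, we have $R(T)\le f+G_T(f)$ for every $f\ge0$. If $\theta(T)\le1$, equality holds at $f=0$. Otherwise it holds when $f$ is the value of $F(s(t))$ at the left end of the window, because $F(s(t))$ is nondecreasing. Thus
$$R(T)=\min_{0\le f\le F(T_m)}\big[f+G_T(f)\big].\tag{4}$$

**Lemma 2.** *For every schedule there is a plan with $W(v^1+\dots+v^T)\ge R(T)$ for all integers $T\le T_m$.*

*Proof.* Let $v(s)\in\mathcal P$ attain $F(s)$, and set $v^t=\int_{t-1}^tv(s(u))\,du\in\mathcal P$. Coordinatewise,
$$v^1+\dots+v^T\ge\int_{J_T}s(t)\,v(s(t))\,d\theta.$$
The function $W$ is nondecreasing and concave, $W(0)=0$ and $\theta(J_T)\le1$. The claim follows from Jensen's inequality. $\square$

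We use the lemma of Knaster, Kuratowski and Mazurkiewicz (1929). It states that closed subsets $K_1,\dots,K_m$ of a simplex with $m$ vertices have a common point if, for every index set $I$, the face spanned by $I$ lies in $\bigcup_{j\in I}K_j$.

**Lemma 3.** *Suppose that every schedule on every finite subset of $\mathcal T$ has a used target $s$ with $R(s)\ge\beta F(s)$. Then some plan satisfies $W(v^1+\dots+v^T)\ge\beta F(T)$ for all $T\in\mathcal T$.*

*Proof.* For a finite subset, let $K_j=\{\ell:R(T_j)\ge\beta F(T_j)\}$. These sets are closed, since (4) shows that $R(T_j)$ is continuous in $\ell$. The hypothesis gives the covering condition, so some schedule lies in every $K_j$. Lemma 2 turns it into a plan for that subset. The plans that work for a given horizon form a closed subset of $\mathcal P^{\mathbb N}$, so compactness gives one plan for all of $\mathcal T$. $\square$

By Lemmas 1 and 3, Theorems 2 and 3 follow once we find a suitable used target in an arbitrary schedule.

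### 6.3 Proof of Theorem 2

Let
$$\varepsilon=1-\frac{\sqrt3}2,\qquad k=27-15\sqrt3,\qquad\gamma=\frac{17-9\sqrt3}2,\qquad V(x)=\varepsilon-\frac{(x-\gamma)^2}{4k}.$$
Here $k=1.0192\ldots$, $\gamma=0.7057\ldots$ and $V(0)=0.01179\ldots$. Since $V(0)>0$ and $\gamma/(2k)>1/4>1/(4k)$,
$$x(1-x)/4\le V(x)\le\varepsilon\qquad\text{for }x\in[0,1].\tag{5}$$
The algebra that we need is collected in the next lemma, which is proved in Appendix A.

**Lemma 4.** *Let $L\ge4$, $\sigma\in[0,1]$, $b=1-\sigma$, $B=b+\sigma L$ and $0\le P\le1-1/L-(\gamma-b)/k$. Then*

1. *$\sigma P\le BV(1/B)$;*
2. *$V(f)+(f-b)P\le BV(f/B)$ for all $f\in[0,b+\sigma/4]$.*

Fix a schedule whose targets are 4-separated. For a used target $s$, a time $t$ in its interval and $x\in[0,1]$, define the *deficit*
$$D_s(x)=(1-x)\frac ts-\frac{G_t(xF(s))}{F(s)}.$$
It does not depend on $t$, because both terms grow at rate $(1-x)/s$ on that interval. Also $D_s(1)=0$.

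Call $s$ *good* if its interval starts no later than time $s$ and $D_s\le V$ on $[0,1]$. The first used target is good, since its deficit is zero. Take the largest good target, and rescale time and revenue so that it equals 1 and $F(1)=1$. We claim that $R(1)\ge1-\varepsilon$.

Suppose not. By (4), some $g\in[0,1)$ satisfies
$$g+G_1(g)<1-\varepsilon.\tag{6}$$
Let $L\ge1$ be the largest used target whose interval contains time 1. If $L=1$, then $g+G_1(g)=1-D_1(g)\ge1-\varepsilon$, which contradicts (6). So $L\ge4$. We show that $L$ is good, contrary to our choice of target. Its interval starts by time 1, so only the deficit needs checking.

Let $B=F(L)$, and let $b+\sigma s$ be the line through $(1,1)$ and $(L,B)$. By concavity, $\sigma\in[0,1]$ and $b=1-\sigma$. Moreover, $F$ lies on or above this line on $[1,L]$, and on or below it on $[0,1]$. Let $\tau\le1$ be the end of the interval of target 1, and put
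$$Q=\int_\tau^1\Big(1-\frac1{s(t)}\Big)dt,\qquad P=1-\frac1L-Q\ge0.$$
For $f\in[0,1]$,
$$G_1(f)\ge(1-f)\tau-D_1(f)+\int_\tau^1\frac{b+\sigma s(t)-f}{s(t)}\,dt=1-f-D_1(f)-(b-f)Q.\tag{7}$$

Combining (6), (7) and $D_1\le V$ gives $(b-g)Q>(g-\gamma)^2/(4k)$. In particular, $Q>0$. Since $(\gamma-g)Q-(g-\gamma)^2/(4k)\le kQ^2$, we obtain $(b-\gamma)Q+kQ^2>0$. Hence $Q>(\gamma-b)/k$, and $P$ satisfies the hypothesis of Lemma 4.

Now evaluate $D_L$ at time 1. Using (7) and the identity $(B-f)/L=1-f-(b-f)(1-1/L)$, we get
$$B\,D_L(f/B)=\frac{B-f}L-G_1(f)\le D_1(f)+(f-b)P\qquad\text{for }f\in[0,1].\tag{8}$$

The function $D_L$ is piecewise linear and $V$ is concave. It therefore suffices to check $D_L(f/B)\le V(f/B)$ at $f=0$ and at $f=F(s)$ for used targets $s\le L$.

- If $f=0$ or $s\le1/4$, then $f\le b+\sigma/4$. Apply (8), $D_1\le V$ and part 2 of Lemma 4.
- If $s=1$, apply (8), $D_1(1)=0$ and part 1 of Lemma 4.
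- If $s\ge4$, then $x=f/B\ge s/L\ge4/L$ by concavity. By (5), $D_L(x)\le(1-x)/L\le x(1-x)/4\le V(x)$.

By separation these cases are exhaustive, so $L$ is good. This contradiction proves the claim and the theorem. $\square$

### 6.4 Proof of Theorem 3

For arbitrary targets we build, from the schedule, an auxiliary revenue curve on which that schedule performs well. We then compare the curve with $F$, as in the Collatz–Wielandt bound for nonnegative matrices. The construction rests on an inequality proved in Appendix A.

**Lemma 5.** *Let $y\ge0$ be a bounded measurable function on $(0,\infty)$ with bounded support and $\int_0^\infty y(u)\,du=1$. Then*
$$\int_0^\infty u^{1/4}e^{3y(u)/2}\min\{1,y(u)\}\,du\ \ge\ 0.85\int_0^1u^{1/4}e^{3y(u)/2}\,du.$$

Fix a schedule. Let $\vartheta(u)=\theta(\{t:s(t)\le u\})$, and define
$$X(s)=\int_0^su^{1/4}e^{-3\vartheta(u)/2}\,du.$$
Let $T$ be a used target. Since $s(t)$ is nondecreasing,
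$$y(u):=\theta(\{t\le T:s(t)>u\})=\big(\theta(T)-\vartheta(u)\big)^+.$$
The part of this set that lies in $J_T$ has measure $\min\{1,y(u)\}$. By Fubini's theorem,
$$\int_0^\infty y(u)\,du=\int_0^Ts(t)\,d\theta=T,\qquad\int_{J_T}X(s(t))\,d\theta=\int_0^\infty X'(u)\min\{1,y(u)\}\,du.$$
We have $X'(u)\le e^{-3\theta(T)/2}u^{1/4}e^{3y(u)/2}$, with equality wherever $y(u)>0$. Applying Lemma 5 to $u\mapsto y(Tu)$ gives
$$\int_{J_T}X(s(t))\,d\theta\ge0.85\,X(T)\qquad\text{for every used target }T.$$

Choose the used target $T$ that minimizes $F(T)/X(T)$, and let $\lambda$ be the minimum. Then $F\ge\lambda X$ at all used targets, so
$$R(T)\ge\lambda\int_{J_T}X(s(t))\,d\theta\ge0.85\,\lambda X(T)=0.85\,F(T).\qquad\square$$

## 7 Conclusion and Future Work

With stationary, substitutable demand and large inventories, not knowing the horizon costs between 13.3% and 15% of revenue in the worst case. The cost is exactly $1-\sqrt3/2$ when the candidate horizons are a factor of four apart.

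We conjecture that $\sqrt3/2$ is attainable without separation. By Lemma 3, it would suffice to prove the claim of Section 6.3 for arbitrary schedules. It also remains open whether some other penalty function brings Inventory-Balancing up to 0.85, and whether that ratio is compatible with a $1-1/e$ guarantee against an adversary.

## A Proofs

**Proof of Lemma 1:** While product $i$ is in stock, Assumption 1 implies that it sells in period $t$ with conditional probability at least $v_i^t$. Let $\mu=\min\{\sum_{t\le T}v_i^t,c_i\}$. By coupling and thinning, its sales stochastically dominate $\min\{N,c_i\}$, where $N$ is a sum of independent Bernoulli variables with $\mathbb EN=\mu$.

Put $d=c_i-\mu\ge0$. Since $\operatorname{Var}N\le\mu$, the Cauchy–Schwarz inequality gives
$$\mathbb E(N-c_i)^+=\tfrac12\big(\mathbb E|N-c_i|-d\big)\le\tfrac12\big(\sqrt{\mu+d^2}-d\big)\le\frac{\mu}{2\sqrt{c_i}}.$$
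The last step follows by squaring, because $1\le2d/\sqrt{c_i}+\mu/c_i$. The expected sales are thus at least $\mu(1-1/(2\sqrt{c_i}))$. Multiply by $r_i$ and sum over $i$. $\square$

**Proof of Lemma 4:** Write $a=V(0)$. Then $4ka=65-\frac{75}2\sqrt3$, and
$$BV(f/B)=aB+\frac{\gamma f}{2k}-\frac{f^2}{4kB}.$$

*Part 1.* Let $m=k+1-\gamma=(39-21\sqrt3)/2$, so that $kP\le m-\sigma-k/L$. Let $\lambda=1/(\sqrt3B)\in(0,1)$. Using $1/L\ge2\lambda-\lambda^2L$ and $\sigma L=B-1+\sigma$, we get
$$4k\sigma P\le4\sigma\big(m-2k\lambda+k\lambda^2-\sigma\big)+4k\lambda^2(B-1)\le\big(m-2k\lambda+k\lambda^2\big)^2+4k\lambda^2(B-1).$$
Subtract the right side from $4kBV(1/B)=4kaB+2\gamma-1/B$. Substitute $B=1/(\sqrt3\lambda)$ and multiply by $\lambda$. The result is a polynomial of degree five, which factors exactly as
$$\Big(\lambda-\frac{3-\sqrt3}6\Big)^2\Big[(35\sqrt3-60)-(1269-732\sqrt3)\lambda+(3402-1962\sqrt3)\lambda^2-k^2\lambda^3\Big].$$
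On $[0,1]$ the bracket is at least $0.62-1.14\lambda+2.67\lambda^2$. This quadratic has a negative discriminant, so it is positive.

*Part 2.* We have
$$BV(f/B)-V(f)=(B-1)\Big(a+\frac{f^2}{4kB}\Big)\ge0,$$
which settles the case $f\le b$. Otherwise $f=b+\sigma x$ with $\sigma>0$ and $0<x\le1/4$. Put $w=L-1\ge3$, so that $B=1+\sigma w$. We must show that $xP\le aw+wf^2/(4kB)$. Completing a square gives
$$\frac{wf^2}B=\frac{f^2}{\sigma+1/w}\ge4xf-4x^2\Big(\sigma+\frac1w\Big)=4xb-\frac{4x^2}w.$$
By the bound on $P$, it therefore suffices to show that
$$x\Big(1-\frac\gamma k-\frac1L+\frac x{kw}\Big)\le aw.$$
Since $1-\gamma/k=0.3075\ldots>1/L$, the left side increases in $x$. At $x=1/4$ the inequality reads
$$4aw+\frac1{w+1}-\frac1{4kw}\ge1-\frac\gamma k.$$
At $w=3$ the left side exceeds $0.309$. Its derivative exceeds $0.047+0.245/w^2-1/(w+1)^2$. This is positive for $w\ge3.7$, since $1/4.7^2<0.047$. It is positive on $[3,3.7]$, since $0.047+0.245/3.7^2>1/16$. $\square$

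**Proof of Lemma 5:** Let $\mu=u^{1/4}$. Take the left side minus the right side, and add $\frac32\big(1-\int_0^\infty y\big)=0$. The result is
$$\int_0^1H(\mu,y)\,du+\int_1^\infty\Big[\mu e^{3y/2}\min\{1,y\}-\tfrac32y\Big]du,\tag{9}$$
where
$$H(\mu,y)=\mu e^{3y/2}\big(\min\{1,y\}-0.85\big)+\tfrac32(1-y).$$
We bound each integrand from below over all $y\ge0$.

*The range $u>1$.* The integrand is nonnegative if $y\ge1$ or $\mu\ge3/2$. Otherwise it is at least $\mu y(1+\frac32y)-\frac32y\ge-(\frac32-\mu)^2/(6\mu)$. Since $du=4\mu^3d\mu$, the second integral in (9) is at least
$$-\frac23\int_1^{3/2}\mu^2\Big(\frac32-\mu\Big)^2d\mu=-\frac{17}{480}>-0.0355.$$

*The range $u\le1$.* Let $M(\mu)=\inf_{y\ge0}H(\mu,y)$. This function is concave, because $H$ is affine in $\mu$. For $y\ge1$, the inequality $e^w\ge1+w$ gives
$$H(\mu,y)\ge2.5+\ln(0.15\mu)\ge0.172+\ln(\mu/0.65).\tag{10}$$
For $y\in[0,1]$ and $\mu\ge0.65$, we have $H_{yy}=\mu e^{3y/2}(2.25y+1.0875)\ge0.7$. Hence $H(\mu,y)\ge H(\mu,y_0)-H_y(\mu,y_0)^2/1.4$ for any $y_0\in[0,1]$. We apply this at three points and combine it with (10).

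| $\mu$ | $y_0$ | $H(\mu,y_0)\ge$ | $\lvert H_y(\mu,y_0)\rvert\le$ | $M(\mu)\ge$ |
|---|---|---|---|---|
| 0.65 | 0.71 | 0.1710 | 0.011 | 0.170 |
| 0.80 | 0.65 | 0.1008 | 0.016 | 0.100 |
| 1.00 | 0.59 | −0.0150 | 0.023 | −0.016 |

For $\mu\le0.65$ and $y\le1$, we use $H(0,y)\ge0$ and the fact that $H$ is affine in $\mu$. They give $H(\mu,y)\ge0.170\,\mu/0.65\ge0.170+\ln(\mu/0.65)$. Together with (10), this shows that $M(\mu)\ge0.170+\ln(\mu/0.65)$ on $(0,0.65]$. On $[0.65,1]$, concavity lets us interpolate the table linearly. The first integral in (9) is therefore at least
$$0.65^4\Big(0.170-\frac14\Big)+\int_{0.65}^{0.8}\Big(0.17-\frac7{15}(\mu-0.65)\Big)4\mu^3d\mu+\int_{0.8}^1\big(0.1-0.58(\mu-0.8)\big)4\mu^3d\mu.$$
These three terms exceed $-0.0143$, $0.0303$ and $0.0210$, respectively. Thus (9) exceeds $0.0370-0.0355>0$. $\square$

**Proof of Proposition 1:** Take two products and one customer type. At most one product may be offered, and an offered product is always bought. Fix $q\in(0,1)$ and let $r_1=1$, $r_2=\Psi(1-q)$, $c_1=T$ and $c_2=KT$. The benchmark is $T$.

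The discounted revenue of product 2 never falls below $r_2\Psi(1-1/K)$. Both penalties are continuous and strictly increasing. So, as $K,T\to\infty$, the algorithm sells at most a fraction $q+o(1)$ of product 1. Its ratio is at most $q+(1-q)\Psi(1-q)+o(1)$. Take $q=1/2$ for the linear penalty and $q=0.55$ for the exponential penalty. $\square$

**Proof of Proposition 2:** Let $\beta$ be $0.85$ or $\sqrt3/2$, as appropriate. Let $N=\lceil\sqrt{c_{\min}}\rceil$ and $\rho=\max_{v\in\mathcal P}r\cdot v>0$. In the first $N$ periods, offer an assortment with the largest expected revenue. Then compute the Horizon-Hedging plan for the empirical distribution $\hat p$, and follow it from its period $N+1$ onward. Let $v^1,v^2,\dots$ be the true demand vectors of its rules.

The set of types is finite. So there is $\eta=o(1)$ such that, with probability $1-o(1)$, both $p\ge(1-\eta)\hat p$ and $\hat p\ge(1-\eta)p$. On this event, true demands are at least $1-\eta$ times the estimated ones, and the estimated version of $F$ is at least $(1-\eta)F$. Sections 6.2–6.4 then give
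$$W(v^1+\dots+v^T)\ge(1-\eta)^2\beta F(T)\qquad\text{for all }T\in\mathcal T.$$

If $T\le c_{\min}$, no customer faces a stockout, and each myopic period earns $\rho\ge r\cdot v^t$ in expectation. Hence $\mathsf{Rev}(T)\ge\mathbb E\,W(v^1+\dots+v^T)$.

If $T>c_{\min}$, condition on the first $N$ periods. They reduce each inventory and each coordinate of planned demand by at most $N$. By Lemma 1, the later periods earn at least $(1-o(1))\big(W(v^1+\dots+v^T)-N\sum_ir_i\big)$ in expectation. Since $F(T)\ge\rho\,c_{\min}$, the subtracted term is $o(F(T))$, uniformly in $T$. $\square$
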